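# Barycentric Interpolators of Optimal Size for Continuous Space & Time Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

Category: Reinforcement Learning and Control

## Abstract

To approximate the value function of a continuous reinforcement learning (RL) problem by a barycentric interpolator, one is free to choose the points, the simplices and the time delays. We ask how many points the best choice needs to reach an error $\varepsilon$ for every Lipschitz reinforcement function. For regular bang-bang dynamics in dimension $d$, the answer is $\varepsilon^{-D+o(1)}$ with
$$D=d+\sum_{w\ge2}\frac{n_w}{2w-1},$$
where $n_w$ is the number of new directions given by the Lie brackets of length $w$. The lower bound also holds without the barycentric property, for arbitrary transition probabilities.

## 1 INTRODUCTION

Munos and Moore [MM98] proved that RL algorithms based on barycentric interpolators converge to the value function (VF). In their theorem the points may be placed anywhere, the interpolator may be discontinuous, and the time delay may depend on the state and the control. We determine how much this freedom can save when the discretization is designed from the dynamics, before the reinforcement function is known.

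On regular grids, the known estimates for Lipschitz reinforcements require $\varepsilon^{-2d}$ points, or $\varepsilon^{-3d/2}$ with well-chosen delays. We show that the optimal exponent is smaller and is determined by the Lie brackets of the dynamics. It equals $2$ in the plane and $10/3$ for a car that turns left or right. In high dimension it is $d+O(d/\log d)$.

*Section 2* recalls the interpolators and *Section 3* sets up the control problem. *Section 4* states the upper and lower bounds, and *Section 5* gives examples and costs. *Sections 6* and *7* contain the proofs.

## 2 DEFINITION OF THE INTERPOLATORS

Let $\Sigma\subset\mathbb R^d$ be finite. A **barycentric interpolator** attaches to each state $x$ coefficients $p(x|\xi)\ge0$ of sum 1 such that
$$x=\sum_{\xi\in\Sigma}p(x|\xi)\,\xi ,\tag{1}$$
and it extends a function $W$ on $\Sigma$ by $W(x)=\sum_\xi p(x|\xi)W(\xi)$. The points with $p(x|\xi)>0$ form the *simplex* of $x$.

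As in [MM98], a simplex may have more than $d+1$ vertices, simplices may overlap, and no continuity in $x$ is required. Dropping (1) gives the *averagers* of [Gor95].

## 3 THE OPTIMAL CONTROL PROBLEM

We consider the bang-bang dynamics
$$\frac{dx}{dt}=f_{u(t)}(x(t)),\qquad u(t)\in\{-1,1\}.$$
The state space is $\bar O$, where $O\subset\mathbb R^d$ is bounded and open, with $\mathcal C^2$ boundary and outward normal $\vec n$. The fields $f_{\pm1}$ are bounded and $L$-Lipschitz on $\mathbb R^d$, and $\mathcal C^\infty$ near $\bar O$. We write $f_u\varphi$ for the derivative of $\varphi$ along $f_u$.

The discount factor is $\gamma=e^{-\lambda}<1$ and the boundary reinforcement is zero. With $t_{\rm exit}$ the exit time from $\bar O$,
$$J(x;u(\cdot))=\int_0^{t_{\rm exit}}\gamma^t\,r(x(t),u(t))\,dt,\qquad V(x)=\sup_{u(\cdot)}J(x;u(\cdot)).$$
The VF is the same if $u$ ranges over $[-1,1]$ and $f,r$ are affine in $u$.

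Fix a closed set $K$ whose interior meets $O$. Let $\mathcal R$ be the class of reinforcements $r$ such that each $r(\cdot,u)$ is bounded by 1, is 1-Lipschitz, and vanishes outside $K$.

Let $d_w(x)$ be the dimension of the span at $x$ of the Lie brackets of $f_1,f_{-1}$ of length at most $w$. The fields themselves have length 1.

**Hyp 1:** The numbers $d_w$ are constant near $\bar O$, with $d_1=2$ and $d_\kappa=d$ for some $\kappa$, which we take minimal. We put $n_w=d_w-d_{w-1}$.

**Hyp 2:** We have $\lambda>L$, and $\partial O$ is the union of two closed sets $\partial_{\rm in}$ and $\partial_{\rm out}$ such that:

- on $\partial_{\rm in}$, $f_u\cdot\vec n<0$ for both controls;
- no trajectory in $\mathbb R^d$ that starts on $\partial_{\rm out}$ meets $K$.

Hyp 2 makes the VF Lipschitz. Its boundary condition holds for a strictly invariant domain, with $K=\mathbb R^d$.

The boundary condition can also be met near any point $x_0$ where $d_1=2$. Use linear coordinates in which $f_u(x_0)=e_1+ue_2/10$. Take for $O$ a small ball around $x_0$, for $K$ the concentric ball ten times smaller, and extend $f$ from a slightly larger ball by projection.

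Periodic coordinates change nothing below. On a whole torus there is no boundary condition.

## 4 THE COMPLEXITY RESULT

A **scheme** consists of a finite set $\Sigma$ and, for each $\xi\in\Sigma\cap O$ and each $u$, a delay $\tau(\xi,u)\in(0,1]$ and a probability $P_u(\xi,\cdot)$ on $\Sigma$. These data do not depend on $r$. The value $V^\Sigma$ is zero on $\Sigma\setminus O$, and on $\Sigma\cap O$ it solves
$$V^\Sigma(\xi)=\max_u\left[\gamma^{\tau(\xi,u)}P_uV^\Sigma(\xi)+\tau(\xi,u)\,r(\xi,u)\right].\tag{2}$$

The scheme is **barycentric of resolution $\delta$** if $k_1\delta\le\tau\le k_2\delta$ for fixed $k_1,k_2>0$, and
$$P_u(\xi,\cdot)=p(\eta|\cdot),\qquad \eta=\eta(\xi,u)=\xi+\tau(\xi,u)f_u(\xi),$$
for a barycentric interpolator whose simplices have diameter $O(\delta)$. This is the scheme of [MM98].

A scheme is **$\varepsilon$-accurate** if $\Sigma\cap O$ is $\varepsilon$-dense in $O$ and $|V^\Sigma-V|\le\varepsilon$ on $\Sigma\cap O$ for every $r\in\mathcal R$. Define
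$$D=d+\sum_{w=2}^{\kappa}\frac{n_w}{2w-1}=2+\sum_{w=2}^\kappa n_w\alpha_w,\qquad \alpha_w=\frac{2w}{2w-1}.$$

**Theorem 1** *Assume Hyp 1 and Hyp 2. There is a constant $C$ such that, for every small $\delta$, some barycentric scheme of resolution $\delta$ with at most $C\delta^{-D}$ points is $C\delta$-accurate.*

**Theorem 2** *Assume only that Hyp 1 holds near one point of $O\cap\operatorname{int}K$, and let $D'<D$. For $\varepsilon$ small enough, every $\varepsilon$-accurate scheme, barycentric or not, has at least $\varepsilon^{-D'}$ points.*

Thus the best error attainable with $N$ points is $N^{-1/D+o(1)}$, and no averager has a better exponent than the barycentric interpolators.

The exponent can be understood as follows. During a time $\ell$, the controls spread the state by about $\ell^w$ along a bracket of length $w$. Space the points by $h=\ell^w$ in that direction. It is then enough to make a random rounding of size $h$ about once per time $\ell$. This adds a variance $h^2/\ell$ per unit time, which equals $\varepsilon^2$ when $h=\varepsilon^{\alpha_w}$.

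**Remark 1** *On a regular grid of step $k$ with $\tau\asymp k$, the classical error is $O(\sqrt k)$ [CL84]. Estimates of the form $\tau+k/\sqrt\tau$ [GT91, PAP14] lead to $\varepsilon^{-3d/2}$ points. Theorem 1 improves on this in every dimension, since $D\le d+(d-2)/3$.*

**Remark 2** *The closest earlier construction is the grid of [ACD08], which follows the group law of the Heisenberg group. It has steps of order $(\delta,\delta,\delta^2)$, hence $\delta^{-4}$ points, and the error proved there is $O(\sqrt\delta)$. For bang-bang dynamics with these brackets, our steps are $(\delta,\delta,\delta^{4/3})$.*

**Remark 3** *In discrete time, finite models can attain the optimal error $N^{-1/d}$ [SYL15]. In continuous time, first-order bounds on triangulations are stated in [FN23, AM26] under further assumptions. By Theorem 2, for $d\ge3$ no scheme (2) has error $O(N^{-1/d})$ uniformly over $\mathcal R$.*

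## 5 COMPUTATIONAL ISSUES

| Dynamics | $(d_1,d_2,\dots)$ | Optimal exponent $D$ | Regular grid bound |
|---|---|---|---|
| planar | $(2)$ | $2$ | $3$ |
| car, $f_u=(\cos x_3,\sin x_3,u)$ | $(2,3)$ | $10/3$ | $9/2$ |
| $d=4$ | $(2,3,4)$ | $68/15$ | $6$ |
| generic point, $d=5$ | $(2,3,5)$ | $86/15$ | $15/2$ |
| $y^{(d)}=u$, where $y'\neq0$ | $(2,3,\dots,d)$ | $d+\frac13+\frac15+\dots+\frac1{2d-3}$ | $3d/2$ |

Since $d_w\le2^{w+1}$, at most $2\sqrt d$ directions come from brackets of length at most $\frac12\log_2d$. Hence $D=d+O(d/\log d)$ in all cases.

The simplices in Theorem 1 have at most $2^d+d+1$ vertices, and (2) is a contraction of ratio $\gamma^{k_1\delta}$. Once the coefficients are tabulated, value iteration therefore treats each new reinforcement in $O(\varepsilon^{-D-1}\log\frac1\varepsilon)$ operations.

The scheme also provides controls. Simulate its Markov chain under an optimal policy, and apply the same controls for the same durations to the real system. By (9) below, the expected loss is $O(\delta)$.

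## 6 PROOF OF THE UPPER BOUND

In both proofs, $C$ and $c$ are positive constants independent of $\delta$, $\varepsilon$, $r$ and the policy, and $\delta,\varepsilon$ are small.

As in [Kus90], a policy defines a chain $\xi_n$ with controls $u_n$, delays $\tau_n$ and times $t_n=\sum_{k<n}\tau_k$. It stops at the first index $\nu$ with $\xi_\nu\notin O$. Write
$$\langle F\rangle=\mathbb E\sum_{n<\nu}\gamma^{t_n}F(\xi_n,u_n).$$
Then $\langle\tau\rangle\le C$, and $V^\Sigma(\xi_0)$ is the maximum of $\langle\tau r\rangle$ over all policies, including those that depend on the past. We often write $P$ for $P_u$.

### 6.1 Local coordinates

By the flow-box theorem, there are local functions $y_{\pm1}$ with $f_{-u}y_u=0$ and $c_u:=f_uy_u>0$. Put $X_u=f_u/c_u$, $s=y_1+y_{-1}$ and $q=y_1-y_{-1}$. Complete $(s,q)$ to a chart with first integrals $z\in\mathbb R^{d-2}$ of $X_1-X_{-1}$. Then
$$X_u=\partial_s+u\,\partial_q+a(s,q,z)\cdot\partial_z .\tag{3}$$
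These fields have the same numbers $d_w$ as the $f_u$.

Let $Y_1=\frac12(X_1+X_{-1})$ and $Y_2=\partial_q$, with weights $w_1=w_2=1$. Complete them to a frame by brackets $Y_3,\dots,Y_d$ of lengths $w_3\le\dots\le w_d$, of which $n_w$ have length $w$.

For a base point $b$, let $\phi_b=(\phi_{b,i})_i$ be the local inverse of $y\mapsto\exp(\sum y_iY_i)(b)$. It depends smoothly on $b$, and its first two components are $s-s(b)$ and $q-q(b)$. Let $d_c$ be the sub-Riemannian distance of $X_{\pm1}$.

We use the following standard facts about these *privileged coordinates* [NSW85; Bel96; Jea14, Chapter 2]. Under Hyp 1 they hold locally uniformly in $b$.

- **(F1)** The Taylor series of $X_u\phi_{b,i}$ in the coordinates $\phi_b$ contains only monomials of weighted degree at least $w_i-1$.
- **(F2)** For $x$ near $b$, $d_c(b,x)\asymp\max_i|\phi_{b,i}(x)|^{1/w_i}$.
- **(F3)** Keeping in (F1) only the monomials of degree exactly $w_i-1$ gives complete, bracket-generating fields $\hat X_{\pm1}$ on $\mathbb R^d$.

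Choose $c_0>0$ and finitely many points $x_m$ such that the open balls $B(x_m,c_0)$ cover $\bar O$ and each $B(x_m,6c_0)$ lies in such a chart.

### 6.2 Patches

For $2\le w\le\kappa$ put
$$\ell_w=\delta^{2/(2w-1)},\qquad h_w=\ell_w^w=\delta^{\alpha_w},\qquad G_{w,b}=\sum_i\left(\frac{\phi_{b,i}}{\ell_w^{\min(w_i,w-1)}}\right)^2.$$
Note that $h_w=o(\delta)$ and $\delta=o(\ell_w^{w-1})$. We call the sublevel sets of $G_{w,b}$ *patches*.

**Lemma 1** *There are a constant $T$ and, for each chart and each $w$, a finite set of centres $b$ such that the patches $\{G_{w,b}\le T\}$ cover $B(x_m,5c_0)$. For each fixed $T'$, the patches $\{G_{w,b}\le T'\}$ have bounded overlap, and on them*
$$|X_u\phi_{b,i}|\le C\ell_w^{w-1}\ \ (w_i=w),\qquad |X_uG_{w,b}|\le \frac{C}{\ell_w},\qquad |\nabla^kG_{w,b}|\le \frac{C}{\ell_w^{k(w-1)}}\ \ (k=1,2).\tag{4}$$

*Proof.* Write $\ell=\ell_w$. On a patch, a monomial from (F1) is $O(\ell^{w-1})$ if it contains a variable of weight at least $w-1$, and is $O(\ell^{w_i-1})$ otherwise. The Taylor remainder of order $\kappa$ is $O(\ell^\kappa)$. Hence $|X_u\phi_{b,i}|\le C\ell^{\min(w_i,w)-1}$, which gives the first two bounds. The third follows by differentiation.

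Write $b\sim x$ if some $x'$ satisfies $d_c(b,x')=O(\ell)$ and $|x-x'|=O(\ell^{w-1})$. By (F2), this implies $G_{w,b}(x)=O(1)$. The converse also holds: obtain $x'$ from $x$ by setting the coordinates of weight at least $w$ to zero.

Up to constants, the relation $\sim$ is symmetric and transitive. Indeed, by Gronwall's lemma, two paths of length $O(\ell)$ driven by the same signed controls keep their distance within a bounded factor.

Take a maximal family of centres in $B(x_m,5c_0)$ whose patches $\{G_{w,b}\le1\}$ are disjoint. Maximality and transitivity give the covering. If $x$ lies in several patches of level $T'$, the corresponding disjoint patches of level 1 all lie in $\{G_{w,x}\le C\}$. All these sets have comparable volumes, so the overlap is bounded. ∎

By (4), a displacement of size $O(\delta)$ inside a patch changes $G_{w,b}$ by $o(1)$.

### 6.3 Description of the approximation scheme

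Let $A$ be a large integer, fixed below, and put $h_1=\delta/A$.

**The points.** A *label* is a chart $m$ together with centres $b_2,\dots,b_\kappa$, one for each weight. It defines the map
$$H=(s,\ q,\ \phi_{b_{w_3},3},\ \dots,\ \phi_{b_{w_d},d}).$$
A *labelled point* is a label together with a position $x$ such that
$$|x-x_m|\le4c_0,\qquad G_{w,b_w}(x)\le T+3\ \text{ for all }w,\qquad H(x)\in\prod_ih_{w_i}\mathbb Z .$$
All its centres are within $o(1)$ of $x$, so $DH(x)=D\phi_x(x)+o(1)$. Thus $H$ is a diffeomorphism on a ball of fixed radius around $x$, with uniform $\mathcal C^2$ bounds on $H$ and $H^{-1}$.

Attach to each labelled point the cell $H^{-1}\big(H(x)+\prod_i[0,h_{w_i})\big)$, whose volume is at least $c\delta^D$. Cells with the same label are disjoint and lie in that label's patches of level $T+4$. By bounded overlap, there are at most $C\delta^{-D}$ labelled points.

The set $\Sigma$ consists of the labelled points and of the *plain points*, which are the $O(\delta^{-d})$ points of $h_1\mathbb Z^d$ within $c_0$ of $O$.

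**The transitions.** From an interior point at position $x$, with control $u$, we proceed in three steps.

1. *Update the label.* If the point is plain or $|x-x_m|>3c_0$, we *restart*: we choose a chart with $|x-x_m|<c_0$ and centres with $G_{w,b_w}(x)\le T$. Otherwise we keep the chart. In that case we *renew* each $b_w$ for which $G_{w,b_w}(x)>T+2$, replacing it by a centre with $G_{w,b}(x)\le T$.

2. *Move and round.* With the new label, put $\tau=\delta/c_u(x)$, so that $\eta=x+\delta X_u(x)$, and let $\eta^*=\exp(\delta X_u)(x)$. Round each coordinate of $H(\eta^*)$ at random to one of its two neighbouring lattice values, independently and without bias. Every outcome is a labelled point with the new label.

3. *Correct the barycenter.* The mean position $\bar\eta$ in step 2 satisfies $|\bar\eta-\eta|\le C_0\delta^2$, where $C_0$ denotes constants independent of $A$. Hence $\eta'=\bar\eta+(\eta-\bar\eta)/(A\delta)$ is a barycenter of at most $d+1$ plain points within $C_0\delta/A$ of $\eta$. Use these points with total weight $A\delta$, and the law of step 2 with weight $1-A\delta$.

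The resulting law has barycenter exactly $\eta$ and is supported within $C_0\delta/A$ of $\eta$.

These laws must also define a single interpolator, although different labelled points may share a position. We therefore move all the points generically, by at most $\delta^3$. The label updates, delays and rounding weights are computed from the original positions, while $\eta$ and step 3 use the new ones. This does not affect the estimates.

The maps $x\mapsto x+\tau f_u(x)$ are bi-Lipschitz and $f_1,f_{-1}$ are independent. So, after this perturbation, all the points and all the states $\eta(\xi,u)$ are distinct. Define $p(\eta|\cdot)$ to be the law above, put $p(\xi|\xi)=1$, and use nearby plain points at every other state. This is a barycentric scheme of resolution $\delta$.

**The exits.** Suppose a step leads from $\xi\in O$ to $\xi'\notin O$, and let $y$ be the first point of $\partial O$ on the segment between them. Then $(\xi'-\xi)\cdot\vec n(y)\ge0$. If $y\in\partial_{\rm in}$, this quantity is at most $-c\delta+C_0\delta/A+O(\delta^2)$, with $c$ independent of $A$. We fix $A$ large enough to make this negative. Every exit then occurs within $C\delta$ of $\partial_{\rm out}$.

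### 6.4 Bound on the variance

Let $v(\xi,u)=\sum_{\xi'}p(\eta|\xi')|\xi'-\eta|^2$. The next lemma says that $v$ is $O(\delta^3)$ on average, whatever the policy.

**Lemma 2** *There is a function $\Phi:\Sigma\to[0,C\delta^2]$ such that, for all interior $\xi$ and all $u$,*
$$v(\xi,u)\le C\delta^3+\Phi(\xi)-P_u\Phi(\xi).\tag{5}$$

*Proof.* Let $I_1$ be the indicator of a restart and $I_w$ that of a renewal of $b_w$. Put
$$R=\delta^2I_1+\sum_{w\ge2}h_w^2I_w.$$
Let $v_0$ be the total variance of the rounding in the coordinates $H$. Rounding a number $y$ to $h\mathbb Z$ has variance at most $h\operatorname{dist}(y,h\mathbb Z)$.

Suppose there is no restart. By (3), the coordinates $s$ and $q$ move by $\pm Ah_1$ and need no rounding. A coordinate of weight $w\ge2$ depends only on the chart and on $b_w$. If $b_w$ is not renewed, this coordinate starts on its lattice and moves by at most $C\delta\ell_w^{w-1}$, by (4). Its variance is then at most $C\delta\ell_w^{2w-1}=C\delta^3$. Using the bound $h^2$ for renewals and restarts, we obtain in all cases
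$$v_0\le C(\delta^3+R),\qquad v\le C(\delta^3+R).\tag{6}$$

At a labelled point put $G_1=|x-x_m|/c_0$ and $G_w=G_{w,b_w}(x)$. At a plain point put $G_1=4$ and $G_w=0$. These functions are bounded, and
$$PG_1-G_1\le C\delta-I_1,\qquad PG_w-G_w\le \frac{C\delta}{\ell_w}+\frac{Cv_0}{\ell_w^{2w-2}}+CI_1-I_w .\tag{7}$$
For the first inequality, steps have length $O(\delta)$ and plain points are reached with probability $A\delta$. A restart lowers $G_1$ from above 3 to at most $1+O(\delta)$.

For the second, if $b_w$ is kept, apply (4) along the flow and then Taylor's formula to the unbiased rounding. A renewal lowers $G_w$ from above $T+2$ to at most $T+o(1)$. Passing to a plain point cannot increase $G_w$.

Let $\Phi_0=\delta^2G_1+\sum_{w\ge2}h_w^2G_w$. We have
$$h_w^2\delta/\ell_w=\delta^3,\qquad h_w^2/\ell_w^{2w-2}=o(1),\qquad h_w^2=o(\delta^2).$$
So (6) and (7) give $P\Phi_0-\Phi_0\le C\delta^3-R/2$. By (6), a constant multiple of $\Phi_0$ satisfies (5). ∎

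### 6.5 Proof of theorem 1

Let $\bar J$ be the functional $J$ without stopping at the boundary. It is $(\lambda-L)^{-1}$-Lipschitz in $x$ and vanishes on $\partial_{\rm out}$. Trajectories can leave $\bar O$ only through $\partial_{\rm out}$, so $J=\bar J$ on $O$.

Fix a policy. Let $u(t)=u_n$ on $[t_n,t_{n+1})$, continued arbitrarily after $t_\nu$, and let $x(t)$ be the true trajectory from $\xi_0$ with this control. Put
$$Z_n=\big(\delta^2+|\xi_n-x(t_n)|^2\big)^{1/2}+\frac{\Phi(\xi_n)}{2\delta}.$$
The point $\xi_{n+1}$ has conditional mean $\eta$, and
$$|\eta-x(t_{n+1})|\le(1+L\tau_n)|\xi_n-x(t_n)|+C\delta^2.$$
The Hessian of $(\delta^2+|\cdot|^2)^{1/2}$ is at most $1/\delta$, so (5) gives
$$\mathbb E[Z_{n+1}\mid\text{past}]\le(1+L\tau_n)Z_n+C\delta\tau_n .$$
Since $\gamma^\tau(1+L\tau)\le1-c\tau$ and $Z_0\le C\delta$, summation yields
$$\mathbb E\sum_{n<\nu}\gamma^{t_n}\tau_nZ_n+\mathbb E\big[\gamma^{t_\nu}Z_\nu;\ \nu<\infty\big]\le C\delta.\tag{8}$$

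On step $n$, the discrete and continuous reinforcements differ by at most $C\gamma^{t_n}\tau_nZ_n$. Since $\xi_\nu$ is within $C\delta$ of $\partial_{\rm out}$, the part of $\bar J$ after $t_\nu$ is at most $C\gamma^{t_\nu}Z_\nu$ in absolute value. By (8), for every policy,
$$\big|\langle\tau r\rangle-\mathbb E\,J(\xi_0;u(\cdot))\big|\le C\delta.\tag{9}$$
In particular $V^\Sigma\le V+C\delta$.

For the converse, let $u^*(\cdot)$ be any control. We use sum-up rounding [SBD12]: take $u_n=1$ if $\int_0^{t_n}(u-u^*)\le0$ and $u_n=-1$ otherwise, and put $u=u^*$ after $t_\nu$. Then $|\int_0^t(u-u^*)|\le C\delta$ for all $t$.

Both $f$ and $r$ are affine in $u\in\{-1,1\}$, with coefficients that are Lipschitz in time along the trajectory $x^*$ of $u^*$. Integration by parts and Gronwall's lemma give $|x(t)-x^*(t)|\le C\delta(1+t)e^{Lt}$. Since $\lambda>L$, a second integration by parts gives $|\bar J(\xi_0;u)-\bar J(\xi_0;u^*)|\le C\delta$. With (9), we get $V^\Sigma\ge V-C\delta$.

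Finally, the interior plain points are $C\delta$-dense in $O$. ∎

## 7 PROOF OF THE LOWER BOUND

For $d=2$, density alone gives the result, so let $d\ge3$. Fix an $\varepsilon$-accurate scheme with $N$ points. No constant below depends on this scheme.

We work in a small chart $\Omega\subset O\cap K$ of the form (3), centred at the given point, and extend $a$ to a bounded Lipschitz function on $\mathbb R^d$. We first show that the points of the scheme must follow every trajectory, with an error that varies slowly. We then build a random trajectory that a small set of points cannot follow in this way.

### 7.1 Relocation of the points

We move the points so that the scheme becomes almost barycentric. The idea is that of harmonic coordinates in homogenization [Koz85].

For $\varphi\in\mathcal C_c^\infty(\Omega)$, put $r_\varphi=\lambda\varphi-f_u\varphi$. For this reinforcement, every control gives $J=\varphi$. Let $\psi$ be the corresponding value $V^\Sigma$. Since (2) is positively homogeneous in $r$, we have $|\psi-\varphi|\le C\varepsilon$ on all of $\Sigma$. Here constants may depend on $\varphi$. Put
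$$Q(\xi,u)=\sum_{\xi'}P_u(\xi,\xi')\big(\psi(\xi')-\psi(\xi)\big)^2.$$

**Lemma 3** *For every policy and every interior initial point,*
$$\langle\tau^2\varphi^2\rangle+\langle Q\rangle+\big\langle|P\psi-\psi-\tau f_u\varphi|\big\rangle\le C\varepsilon .$$

*Proof.* Accuracy for $\pm r_\varphi$ gives $\langle\tau r_\varphi\rangle=\varphi(\xi_0)+O(\varepsilon)$, and the same holds for $\varphi^2$. Any $W$ vanishing on $\Sigma\setminus O$ satisfies
$$W(\xi_0)=\langle W-\gamma^\tau PW\rangle.\tag{10}$$
By (2), the gap $\Theta=\psi-\gamma^\tau P\psi-\tau r_\varphi$ is nonnegative. It is bounded, and (10) gives $\langle\Theta\rangle\le C\varepsilon$.

Apply (10) to $\psi^2$, using the identity
$$\psi^2-\gamma^\tau P\psi^2=2\psi(\tau r_\varphi+\Theta)-(1-\gamma^\tau)\psi^2-\gamma^\tau Q .$$
Replacing $\psi$ by $\varphi$ outside $Q$ and $\Theta$ costs $O(\varepsilon)$. Moreover $2\varphi r_\varphi=r_{\varphi^2}+\lambda\varphi^2$ and $0\le\lambda\tau-1+\gamma^\tau\le\lambda^2\tau^2/2$. Hence
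$$\langle\gamma^\tau Q\rangle\le\tfrac12\lambda^2\langle\tau^2\varphi^2\rangle+C\varepsilon.\tag{11}$$

The definition of $\Theta$ also gives
$$\gamma^\tau(P\psi-\psi)=\tau f_u\varphi-(\lambda\tau-1+\gamma^\tau)\varphi-\Theta+O(\varepsilon\tau).\tag{12}$$
Solve (12) for $\tau f_u\varphi$ and square. Using $(P\psi-\psi)^2\le Q$, $\tau\le1$ and (11), we get
$$\langle\tau^2(f_u\varphi)^2\rangle\le(2\lambda^2+\lambda^4)\langle\tau^2\varphi^2\rangle+C\varepsilon .$$

Apply this inequality to $\varphi\cos ks$ and $\varphi\sin ks$, and add. Since $f_us=c_u\ge c$, the left side is at least $k^2c^2\langle\tau^2\varphi^2\rangle$. A large fixed $k$ therefore gives $\langle\tau^2\varphi^2\rangle\le C\varepsilon$.

Then (11) bounds $\langle Q\rangle$. The last bound follows from (12) and from the first bound, applied to a test function equal to 1 on the support of $\varphi$. ∎

Let $B_\beta$ be the cube $\{|(s,q,z)|_\infty\le\beta\}$. Put $\Lambda=3+4\sup|X_u|_\infty$, and fix $\beta$ with $B_{2\Lambda\beta}\subset\Omega$. Take smooth cutoffs $\chi,\chi_1$ in $\Omega$ with values in $[0,1]$, such that $\chi=1$ near $B_\beta$, $\operatorname{supp}\chi\subset B_{2\beta}$, and $\chi_1=1$ near $B_{2\beta}$.

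From now on $\varphi=(\chi,\chi_1s,\chi_1q,\chi_1z)$, and Lemma 3 is applied to each component. Write
$$\psi(\xi)=(\psi_0(\xi),\tilde\xi)\in\mathbb R\times\mathbb R^d.$$
The *relocated point* $\tilde\xi$ depends only on the scheme, and $\tilde\xi=\xi+O(\varepsilon)$ for $\xi\in B_{2\beta}$.

### 7.2 The relocated points follow every trajectory

An *admissible curve* is $\Gamma(s)=(s,g(s),\zeta(s))$, $s\in\mathbb R$, where $g$ is 1-Lipschitz, $|g(0)|\le\beta/4$, $\zeta(0)=0$ and $\zeta'=a(\Gamma)$.

Fix $t_*>0$ with $t_*\sup|f_u|_\infty\le\beta/4$ in the chart, and put $s_*=\frac12t_*\inf c_u$. Then $\Gamma([0,s_*])\subset\Omega$. For a constant $A_1$, define the finite sets
$$S(s,q)=\big\{z'+(s-s')a(\tilde\xi)\ :\ \xi\in\Sigma,\ \tilde\xi=(s',q',z'),\ |s'-s|+|q'-q|\le A_1\varepsilon\big\}.$$
Each point contributes on a set of $(s,q)$ of area $2A_1^2\varepsilon^2$, so
$$\iint|S(s,q)|\,ds\,dq\le 2A_1^2\varepsilon^2N.\tag{13}$$

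**Lemma 4** *Let $\mathcal P\subset[\varepsilon^2,1]$ have a fixed finite number of elements. There are constants $A_1$ and $C$ such that, for every admissible curve, some step function $\bar e:[0,s_*]\to\mathbb R^{d-2}$ has the following properties.*

*(a) For all $\rho\in\mathcal P$ and all $s_1<\dots<s_k$,*
$$|\bar e(s_1)|+\sum_{i<k}|\bar e(s_{i+1})-\bar e(s_i)|\le C(k\rho+\varepsilon^2/\rho).$$

*(b) For $s$ in a set of measure at least $s_*/2$,*
$$\operatorname{dist}\big(\zeta(s)+\bar e(s),\,S(s,g(s))\big)\le C\varepsilon^2.$$

*Proof.* Put $e(x)=z-\zeta(s)$ and $\operatorname{dev}(x)=|q-g(s)|+|e(x)|$. The function $e$ is $\mathcal C^{1,1}$, uniformly in the curve, and (3) gives $|f_ue|\le C\operatorname{dev}$.

*Step 1: a policy that stays near the curve.* Take $r=-\chi\operatorname{dev}$ and an initial point $\xi_0$ within $C\varepsilon$ of $\Gamma(0)$. By switching quickly, the true system keeps $\operatorname{dev}\le C\varepsilon$ until it reaches $\partial B_{\Lambda\beta}$.

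Afterwards it can avoid $B_{2\beta}$ forever. Indeed, from any point of $\partial B_{\Lambda\beta}$, one of the two constant controls leaves $B_{2\Lambda\beta}$ without meeting $B_{2\beta}$. If both met it, the equation $dq/ds=\pm1$ would force the two increments of $s$ to add up to at most $4\beta$, which the choice of $\Lambda$ excludes. We use this control at each return to $\partial B_{\Lambda\beta}$.

Thus $V(\xi_0)\ge-C\varepsilon$. By accuracy, an optimal policy of the scheme for this $r$ satisfies
$$\langle\tau\chi\operatorname{dev}\rangle\le C\varepsilon.\tag{14}$$
We use this policy below. "With high probability" will mean with probability as close to 1 as we wish, once $C$ is large enough. Only a bounded number of such events occur, so some path of the chain belongs to all of them.

*Step 2: the error varies slowly.* Let $F(y_0,y)=y_0^2e(y)$, so that $F(\varphi)=\chi^2e$. Taylor's formula gives
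$$|\gamma^\tau PF(\psi)-F(\psi)|\le C\big(\tau\chi\operatorname{dev}+\varepsilon\tau+Q+|P\psi-\psi-\tau f_u\varphi|\big).$$
Put $W_n=\gamma^{t_n}F(\psi(\xi_n))$ for $n<\nu$, and $W_n=0$ afterwards. Let $W=M+M'$ be its Doob decomposition, with $M$ a martingale and $M'_0=0$.

By Lemma 3 and (14), $\mathbb E\sum_n|M'_{n+1}-M'_n|\le C\varepsilon$. Since $W_n\to0$ boundedly, $M_n$ converges in $L^1$ to $-M'_\infty$. Hence $\sup_n\mathbb E|M_n|\le C\varepsilon$. By the inequalities of Markov and Doob, with high probability both $\sup|W_n|$ and the total variation of $M'$ are at most $C\varepsilon$.

Burkholder's inequality [Bur66] states that every martingale satisfies
$$\mathbb P\Big(\sum_n|M_{n+1}-M_n|^2>y^2\Big)\le \frac Cy\,\sup_n\mathbb E|M_n|.$$
For $\rho\in\mathcal P$, apply it to $M$ sampled at the successive stopping times at which it has moved by at least $\rho$. With high probability, the squares of these moves add up to at most $C\varepsilon^2$. Then $M$ stays within $\rho$ of a step process of total variation at most $C\varepsilon^2/\rho$.

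Let $\sigma$ be the first $n$ such that $\xi_n\notin B_\beta$ or $t_n\ge t_*$. For $n<\sigma$ we have $\psi_0(\xi_n)=1+O(\varepsilon)$, so on the events above
$$e(\tilde\xi_n)=\gamma^{-t_n}W_n+O(\varepsilon^2).$$
The factor $\gamma^{-t_n}$ is monotone and bounded. Therefore the bound in (a) holds for $e(\tilde\xi_n)$ along every nondecreasing sequence of $k$ indices below $\sigma$. Here we used $\varepsilon^2\le\rho$ and $\varepsilon\le k\rho+\varepsilon^2/\rho$.

*Step 3: the chain crosses $[0,s_*]$.* For $n<\sigma$ write
$$\tilde\xi_{n+1}-\tilde\xi_n=\tau_nf_{u_n}(\xi_n)+m_n+m_n',$$
where $m_n$ is the martingale increment and $m'_n$ is the remaining drift. Lemma 3 and (14) give
$$\mathbb E\sum_{n<\sigma}\Big(\tau_n^2+|\psi(\xi_{n+1})-\psi(\xi_n)|^2+|m_n|^2+|m_n'|+\tau_n\operatorname{dev}(\tilde\xi_n)\Big)\le C\varepsilon.\tag{15}$$
With high probability, the sum in (15) is at most $C\varepsilon$ and $|\sum_{n<\sigma}m_n|\le C\sqrt\varepsilon$.

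On this event, all delays and all increments of $\psi$ are $o(1)$. So $\psi_0(\xi_\sigma)=1-o(1)$, which forces $\xi_\sigma\in B_{2\beta}$. Also $|\tilde\xi_\sigma|_\infty\le\beta/2+o(1)$, so in fact $\xi_\sigma\in B_\beta$. Hence $t_\sigma\ge t_*$, and the first coordinate of $\tilde\xi_\sigma$ is at least $2s_*-o(1)$.

For $s\in[0,s_*]$, let $n(s)<\sigma$ be the first index at which the first coordinate of $\tilde\xi_n$ is at least $s$. Define $\bar e(s)=e(\tilde\xi_{n(s)})$. Step 2 gives (a).

*Step 4: most crossings are close to the curve.* Cut the path into windows. Put $\sigma_0=0$, and let $\sigma_{k+1}$ be the first $n$ with $t_n\ge t_{\sigma_k}+\varepsilon$, or $\sigma$ if that comes first. There are $O(1/\varepsilon)$ windows. Define
$$\operatorname{osc}_k=\max_{\sigma_k\le n\le\sigma_{k+1}}|\tilde\xi_n-\tilde\xi_{\sigma_k}|,\qquad \operatorname{dev}_k=\min_{\sigma_k\le n<\sigma_{k+1}}\operatorname{dev}(\tilde\xi_n).$$

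A window lasts at most $\varepsilon$ plus its last delay. By (15) and Doob's $L^2$ inequality in each window, $\sum_k\operatorname{osc}_k^2\le C\varepsilon$ with high probability. Every window but the last lasts at least $\varepsilon$, so $\sum\operatorname{dev}_k\le C$ over these windows.

Call a window *bad* if it is the last one or if $\operatorname{osc}_k+\operatorname{dev}_k>A'\varepsilon$, where $A'\ge1$ is a constant. There are at most $C/(A'\varepsilon)$ bad windows.

The values $s$ with $\sigma_k<n(s)\le\sigma_{k+1}$ form a set of measure at most $\operatorname{osc}_k$. By Cauchy–Schwarz, the bad windows account for a measure at most $C/\sqrt{A'}$, which is below $s_*/4$ for large $A'$. The values with $n(s)=0$ have measure $O(\varepsilon)$.

For every other $s$, the point $\tilde\xi=\tilde\xi_{n(s)}=(s',q',z')$ is within $CA'\varepsilon$ of $\Gamma(s)$. Thus
$$\zeta(s)+\bar e(s)=z'+\zeta(s)-\zeta(s')=z'+(s-s')a(\tilde\xi)+O(\varepsilon^2).$$
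This proves (b), with $A_1=CA'$. ∎

### 7.3 Random maneuvers

**Lemma 5** *If $\Omega$ is small enough, there is a random bang-bang control on $[0,1]$, with integral zero, that has the following property. Rescale it to a small duration $\ell$ and apply it to the fields $X_u$ from any $b\in\Omega$. Then the vector $(\phi_{b,i}/\ell^{w_i})_{i\ge3}$ at the endpoint is bounded by $C$ and has a density bounded by $C$.*

*Proof.* Take the fields $\hat X_u$ of (F3) at the centre of the chart. They are bracket-generating, so by Krener's construction [Kre74] some map
$$(\sigma_1,\dots,\sigma_k)\mapsto e^{\sigma_k\hat X_{u_k}}\cdots e^{\sigma_1\hat X_{u_1}}(0)$$
has rank $d$ at a point where all $\sigma_i>0$. After appending an arc and using homogeneity, we may assume that each control has total duration $1/2$ at this point.

The first two components of the map are $\sum\sigma_i$ and $\sum u_i\sigma_i$. On the affine space where they equal 1 and 0, the other components have rank $d-2$. They therefore restrict to a diffeomorphism near a small closed $(d-2)$-dimensional ball in this space. Draw $\sigma$ uniformly from that ball.

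By (F1) and smoothness in $b$, the fields $\ell X_u$, written in the coordinates $\phi_{b,i}/\ell^{w_i}$, converge smoothly on compact sets to $\hat X_u$ as $(b,\ell)\to(0,0)$. The endpoint maps thus converge in $\mathcal C^1$. For small $(b,\ell)$ they are bounded and injective on the ball, with Jacobian bounded below. ∎

We assume that $\Omega$ was chosen this small from the start.

### 7.4 Proof of theorem 2

Suppose that $N\le\varepsilon^{-D'}$.

**The scales.** Fix a small $\theta>0$ and put $j_*=\lfloor(1-\theta)\alpha_2/\theta\rfloor$. For $1\le j\le j_*$, let $w(j)$ be the largest $w\in\{2,\dots,\kappa\}$ with $j\theta\le(1-\theta)\alpha_w$. Choose
$$\rho_j\asymp\varepsilon^{j\theta}\quad(j\le j_*+1),\qquad \ell_j\asymp\rho_j^{1/w(j)}\quad(j\le j_*),$$
such that $\rho_j$ and $k_j=s_*/\ell_j$ are powers of 2. Then $\ell_{j+1}/\ell_j\to0$, $\rho_{j_*+1}\ge c\varepsilon^{4/3}$, and the definition of $w(j)$ gives
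$$\varepsilon^2/\rho_{j+1}\le Ck_j\rho_{j+1}.\tag{16}$$
We use Lemma 4 with $\mathcal P=\{\rho_2,\dots,\rho_{j_*+1}\}$.

Put $N_j=\varepsilon^{\theta^2}(\rho_j/\rho_{j+1})^{d_{w(j)}-2}$. Then $\prod_jN_j\asymp\varepsilon^{-E}$, where
$$E=\sum_{w\ge2}n_w\,\theta\Big\lfloor\frac{(1-\theta)\alpha_w}{\theta}\Big\rfloor-j_*\theta^2\ \longrightarrow\ D-2\qquad(\theta\to0).$$
Fix $\theta$ such that $E>D'-2$. By (13), there is $q_0\in[-\beta/4,\beta/4]$ such that $|S(s,q_0)|<\prod_jN_j$ for all $s\in[0,s_*]$ outside a set of measure $o(1)$. Call these values of $s$ *light*.

**Sparse sets.** Call a set $Z\subset\mathbb R^{d-2}$ *$j$-sparse* if every dyadic cube of side $\rho_j$ contains fewer than $N_j$ dyadic cubes of side $\rho_{j+1}$ that meet $Z$.

For light $s$, the set $S(s,q_0)$ is a union of $j$-sparse sets $S_j(s)$, $1\le j\le j_*$. To see this, take $j=j_*,\dots,1$ in turn. Remove the remaining points of each $\rho_j$-cube that has fewer than $N_j$ occupied subcubes, and call the removed set $S_j(s)$. After stage $j$, each occupied $\rho_j$-cube contains at least $N_j\cdots N_{j_*}$ points. So nothing remains after stage 1.

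**The random curve.** Fix a power of two $\mu\le1/(8j_*)$. The *zones* of level $j$ are the intervals $[i\ell_j,(i+\mu)\ell_j]$, $0\le i<k_j$, that are not contained in a zone of a smaller level. Since the lengths are dyadic and $\ell_{j+1}\le\mu\ell_j$, zones have disjoint interiors.

On each zone, let $g'$ be an independent rescaled copy of the control of Lemma 5. Outside the zones, put $g=q_0$. This defines a random admissible curve.

Call $s$ *free* if it lies in no zone. The values that are not free have measure at most $j_*\mu s_*$. The sets $S_j(s)$, and the sets of light and free values, are not random.

Let $s\in[i\ell_j,(i+1)\ell_j)$ be free and light, and put $w=w(j)$. Then $[i\ell_j,(i+\mu)\ell_j]$ is a zone that precedes $s$. Condition on the maneuvers in all the other zones.

By Lemma 5 and Gronwall's lemma, $\zeta(s)$ is a uniformly bi-Lipschitz image of a random vector $(y_l)_{l\ge3}$. This vector lies in the box $|y_l|\le C\ell_j^{w_l}$ and has density at most $C\prod_{l\ge3}\ell_j^{-w_l}$. Since $\ell_j^w\asymp\rho_j$:

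- the box is covered by $C\prod_{3\le l\le d_w}(\ell_j^{w_l}/\rho_j)$ balls of radius $\rho_j$;
- a ball of radius $C\rho_{j+1}$ has probability at most $C\prod_{3\le l\le d_w}(\rho_{j+1}/\ell_j^{w_l})$.

Consequently, for every fixed vector $v$ and every fixed constant $C_1$,
$$\mathbb P\big(\operatorname{dist}(\zeta(s)+v,S_j(s))\le C_1\rho_{j+1}\ \big|\ \text{other zones}\big)\le CN_j\Big(\frac{\rho_{j+1}}{\rho_j}\Big)^{d_w-2}=C\varepsilon^{\theta^2}.\tag{17}$$

**A bound for all slowly varying errors.** The function $\bar e$ of Lemma 4 depends on the whole curve, so we must control all its possible values at once.

Fix a level $j$ and an offset $\omega\in[0,\ell_j)$. Put $k=k_j$ and $s_i=\omega+i\ell_j$ for $0\le i<k$. Consider the sequences $v_i\in\rho_{j+1}\mathbb Z^{d-2}$ such that
$$|v_0|+\sum_i|v_{i+1}-v_i|\le C_1k\rho_{j+1}.\tag{18}$$
They correspond to integer vectors of dimension $k(d-2)$ and $\ell^1$-norm $O(k)$, so there are at most $C^k$ of them.

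Call $i$ a *hit* if $s_i$ is free and light, and $\operatorname{dist}(\zeta(s_i)+v_i,S_j(s_i))\le C_1\rho_{j+1}$. Earlier hits do not depend on the maneuver in the zone $[i\ell_j,(i+\mu)\ell_j]$. By (17), for a fixed sequence $(v_i)$, any given $n$ indices are all hits with probability at most $(C\varepsilon^{\theta^2})^n$.

Call the offset *exceptional* if some sequence satisfying (18) has at least $\mu k$ hits. This has probability at most
$$C^k\,2^k\,(C\varepsilon^{\theta^2})^{\mu k}=o(1).$$
By Fubini's theorem, there is a realization of the curve for which, at every level, the exceptional offsets have proportion at most $\mu$.

**Conclusion.** Apply Lemma 4 to this curve. By (a) and (16), rounding $\bar e(s_i)$ to $\rho_{j+1}\mathbb Z^{d-2}$ gives a sequence satisfying (18), for every level and every offset. For this we take $C_1$ large in terms of the constants of Lemma 4, which do not depend on the curve.

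Every free and light $s$ that satisfies (b) is then a hit at some level, because $g(s)=q_0$ and $\varepsilon^2=o(\rho_{j+1})$. At each level, the hits have measure at most $2\mu s_*$. The values satisfying (b) therefore have measure at most
$$o(1)+j_*\mu s_*+2j_*\mu s_*\le\tfrac38s_*+o(1).$$
This contradicts Lemma 4 for small $\varepsilon$. ∎

## FUTURE WORK

The two bounds give the exact exponent, but leave open whether the lower bound holds in the form $c\,\varepsilon^{-D}$. We have not treated three or more controls, points where the numbers $d_w$ drop, or general exit conditions. Our interpolator is discontinuous, and we do not know whether a continuous one can reach the same exponent. Its constants have not been optimized, and its behaviour at practical resolutions remains to be tested.
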